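\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbb M}
\newcommand{\A}{\mathcal A}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{\Large Transversality in Cooperative Tridiagonal and Monotone Cyclic Systems
without Irreducibility or Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fusco and Oliva (1988, 1990) proved that stable and unstable manifolds meet
transversally in strongly cooperative tridiagonal systems, and obtained a similar
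result for cyclic systems. We show that for time-invariant $C^2$ systems on an open
box this needs neither irreducibility nor any observability-type condition: the
couplings may vanish anywhere. In the tridiagonal case every connection between
hyperbolic equilibria is transversal. In the cyclic case, with positive or negative
feedback, so is every connection between hyperbolic equilibria or closed orbits,
unless it joins two equilibria whose Morse indices are equal and of one specific
parity. Among strongly connected sign patterns, only the tridiagonal one forces
transversality, up to permutations and sign changes of the variables.

For tridiagonal systems with a periodic vector field transversality may fail, but
we prove that the Morse index still drops along every connection. Hence, on a
compact trapping region in which the periodic solutions are hyperbolic, the system
entrains, and so do all its $C^1$-small periodic perturbations.
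\end{abstract}

\section{Introduction}

Consider a nonconstant solution of $\dot x=f(x)$, $x\in\R^n$, that tends to a
hyperbolic equilibrium~$p$ as $t\to-\infty$ and to a hyperbolic equilibrium~$q$ as
$t\to\infty$. This connection is called \emph{transversal} if the tangent spaces of
the unstable manifold of~$p$ and the stable manifold of~$q$ span~$\R^n$ along it.
A system is \emph{Morse--Smale} if its chain recurrent set consists of finitely many
hyperbolic equilibria and closed orbits, and all connections between them are
transversal. Small modeling errors do not change the phase portrait of such a
system~\cite{PS,HMO}. Hyperbolicity of an equilibrium is checked by computing
eigenvalues. Transversality is a global property, and usually cannot be checked at all.

For a few classes of systems transversality is automatic. Let $\M$ [$\M^+$] be the
set of $n\times n$ tridiagonal matrices whose sub- and super-diagonal entries are
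nonnegative [positive]. Suppose that the Jacobian~$J$ of~$f$ takes values in~$\M^+$.
Smillie~\cite{Smillie} proved that precompact trajectories converge to equilibria,
and Smith~\cite{Smith} proved entrainment when the vector field is periodic in time.
Fusco and Oliva~\cite{FO88} proved that all connections between hyperbolic
equilibria are transversal, in analogy with the theorem of Henry~\cite{Henry} and
Angenent~\cite{Angenent} on scalar parabolic equations. They then treated cyclic
systems with positive feedback, which may have closed orbits~\cite{FO90}. Negative
feedback was treated by Wang and Zhou~\cite{WZ} and, for bidirectional couplings, by
Cheng and Zhou~\cite{CZ}.

These transversality theorems are proved by counting sign variations in solutions
of the variational equation
\begin{equation}\label{eq:var0}
\dot z(t)=J(x(t))z(t),
\end{equation}
and they all assume an irreducible Jacobian. Irreducibility is what ties the
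number of sign variations to the Morse index. It is absent when a coupling
saturates, has a dead zone, or acts in one direction along a chain. Approximating
by irreducible systems does not help, because transversality is not preserved
under limits.

Weiss and Margaliot~\cite{WM18} showed that in the theorems of Smillie and Smith
one may replace~$\M^+$ by~$\M$, provided that an observability-type condition
holds. Their tool was the theory of totally nonnegative differential systems due to
Schwarz~\cite{Schwarz} (see also~\cite{MS}). They proposed that other results based
on sign variations, among them~\cite{FO90}, be extended in the same way.

Here we carry out this extension, and find that in the time-invariant case no
substitute for irreducibility is needed. The state-space is an open box
throughout, and all equilibria and periodic solutions below are hyperbolic.
\begin{itemize}
\item If $f$ is time-invariant and~$C^2$, and $J(x)\in\M$ for all~$x$, then every
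connection is transversal. The same holds for cyclic systems with weakly monotone
couplings, including connections that involve closed orbits. The only exception is
a connection between equilibria of the same index, even for positive feedback and
odd for negative feedback (Thm.~\ref{thm:trans}). The exception does occur, and
$C^2$ cannot be relaxed to~$C^{1,1}$.
\item For $C^1$ tridiagonal systems, time-invariant or periodic, the Morse index
drops along every connection (Thm.~\ref{thm:index}). On a compact trapping region
this yields entrainment that survives all $C^1$-small perturbations with the same
period (Thm.~\ref{thm:robust}).
\item With a periodic vector field transversality can fail. It holds for
tridiagonal systems in which the zero pattern of the couplings does not depend on
the state (Thm.~\ref{thm:per}).
\item Up to permutations and sign changes of the variables, the tridiagonal pattern
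is the only strongly connected sign pattern that forces transversality
(Thm.~\ref{thm:converse}).
\end{itemize}

To see the mechanism, take $n=2$ and
\begin{equation}\label{eq:toy}
\dot x_1=1-x_1^2,\qquad \dot x_2=g(x_1,x_2),\qquad g(x_1,0)\equiv0 .
\end{equation}
The segment from $(-1,0)$ to $(1,0)$ is a connection. It is a non-transversal
saddle connection if $\frac{\partial g}{\partial x_2}(x_1,0)$ passes from negative
to positive values. Eq.~\eqref{eq:var0} is diagonal here, so no argument about sign
variations can exclude this. However, cooperativity means that
$\frac{\partial g}{\partial x_1}\ge0$. This function vanishes on the segment, so it
has a \emph{minimum} there. Thus
$\frac{\partial^2 g}{\partial x_1\partial x_2}=0$ on the segment, and
$\frac{\partial g}{\partial x_2}$ is constant along it.

We show that this is essentially the general case. Transversality fails when the
adjoint of~\eqref{eq:var0} has a nonzero solution~$\psi$ that decays at both ends. A
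rank argument, based on the nonnegativity of minors, shows that~$\psi$ is supported
on coordinates that are at rest and receive no input from moving ones. The minimum
argument then shows that $\dot\psi$ also solves the adjoint equation. This would
produce an exponential function that decays at both ends, which is absurd.

Section~\ref{sec:pre} collects the known results that we use. The theorems are
stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:conc} lists some
questions that remain.

\section{Preliminaries}\label{sec:pre}

A prime denotes transposition, $e^j$ is the $j$th unit vector,
$E_{ij}:=e^i(e^j)'$, and $\partial_j:=\partial/\partial x_j$. For
$\alpha,\beta\subseteq\{1,\dots,n\}$, let $\R^\alpha$ be the span of
$\{e^j:j\in\alpha\}$, and let $G[\beta|\alpha]$ be the submatrix of~$G$ with
rows~$\beta$ and columns~$\alpha$. If it is square, its determinant is denoted
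$G(\beta|\alpha)$.

\subsection{Minors of the transition matrix}

Fix $\delta\in\{-1,1\}$, the sign of the feedback. For $n\ge3$ let
\[
\M_\delta:=\{B+\delta(pE_{1n}+qE_{n1}) : B\in\M,\; p,q\ge0\},
\]
and for $n\le2$ let $\M_\delta:=\M$. This set is convex, and closed under
transposition and under adding diagonal matrices. Note that
$\M\subseteq\M_\delta$ for \emph{both} values of~$\delta$.

\begin{Definition}
An integer $r$ is \emph{regular} if $(-1)^{r-1}=\delta$. A pair of integers $(k,l)$
is \emph{exceptional} if $k=l$ and $k$ is not regular. A matrix is
\emph{admissible} if it is nonsingular and all its minors of regular order are
nonnegative.
\end{Definition}

By the Cauchy--Binet formula, a product of admissible matrices is admissible.
Consider
\begin{equation}\label{eq:lin}
\dot z(t)=A(t)z(t),
\end{equation}
with $A=(a_{ij})$ continuous, and let $\Phi(t,s)$ be its transition matrix. A
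\emph{move at time}~$\tau$ replaces an element~$j$ of an index set by an element~$i$
outside the set, where $a_{ij}(\tau)\ne0$. The next result is essentially due to
Schwarz~\cite{Schwarz}; see~\cite{WM21} for the cyclic case.

\begin{Lemma}\label{lem:moves}
Suppose that $A(t)\in\M_\delta$ for all~$t$, and let $s<t$. Then $\Phi(t,s)$ is
admissible. A minor $\Phi(t,s)(\beta|\alpha)$ of regular order is positive iff
$\alpha$ can be turned into~$\beta$ by a finite, possibly empty, sequence of moves
at strictly increasing times in $(s,t)$.
\end{Lemma}

{\sl Proof of Lemma~\ref{lem:moves}.}
The matrix~$Y$ of all $r\times r$ minors of $\Phi(\cdot,s)$ satisfies
$\dot Y=A^{[r]}Y$, $Y(s)=I$, where $A^{[r]}$ is the $r$th additive compound. An
off-diagonal entry $(\beta,\alpha)$ of $A^{[r]}$ is zero unless
$\beta=(\alpha\setminus\{j\})\cup\{i\}$. In that case it equals $(-1)^m a_{ij}$,
where $m$ counts the elements of~$\alpha$ strictly between $i$ and~$j$. We have $m=0$
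if $|i-j|=1$, and $m=r-1$ if $\{i,j\}=\{1,n\}$. So for regular~$r$ the entry
is~$|a_{ij}|$. Add a constant multiple of~$I$ to make the diagonal of~$A^{[r]}$
positive on $[s,t]$. Every term of the Peano--Baker series is then an integral of a
product of nonnegative continuous matrices, and both claims follow.~\done

In particular, if $A(t)\in\M$ then $\Phi(t,s)$ is \emph{totally nonnegative}~(TN),
that is, all its minors are nonnegative. We use two classical properties of a
nonsingular TN matrix~$G$~\cite[Chs.~3 and~5]{Pinkus}. First, its eigenvalues are
real and positive. Second, $s^-(Gy)\le s^-(y)$ for every $y\neq0$, where $s^-$ counts
sign variations after deleting zeros, and if equality holds then the first nonzero
entries of~$y$ and~$Gy$ have the same sign. Since $s^-(z(t))$ is therefore
eventually constant, we obtain the following.

\begin{Lemma}\label{lem:sign}
Suppose that $A(t)\in\M$ for all $t\ge0$, and let $z$ be a nonzero solution
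of~\eqref{eq:lin}. The first entry of~$z$ that does not vanish identically on
$[0,\infty)$ is eventually nonnegative or eventually nonpositive. In particular, if
$z$ is periodic then its mean is not zero.
\end{Lemma}

\subsection{Exponential dichotomies}

Let $A$ be bounded and continuous on~$\R$. System~\eqref{eq:lin} has an
\emph{exponential dichotomy of rank}~$k$ on a half-line if there are
$C,\kappa>0$ and projections $\Pi(t)$ of rank~$k$ such that
$\Pi(t)\Phi(t,s)=\Phi(t,s)\Pi(s)$ and
\[
\|\Phi(s,t)\Pi(t)\|+\|\Phi(t,s)(I-\Pi(s))\|\le Ce^{-\kappa(t-s)}
\]
for all $s\le t$ in the half-line. We say that $A$ has \emph{type} $(k,l)$ if there
is a dichotomy of rank~$k$ on $\R_-:=(-\infty,0]$ and one of rank~$l$ on
$\R_+:=[0,\infty)$. In this case let $U(t)$ [$S(t)$] be the space of values at
time~$t$ of the solutions that are bounded on $\R_-$ [$\R_+$]. Then
$\dim U(t)=k$, $\dim S(t)=n-l$, and on $\R_-$ the range of $\Pi(t)$ is~$U(t)$. Let
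$K(A)$ be the space of solutions of the \emph{adjoint equation}
$\dot\psi=-A'\psi$ that are bounded on~$\R$. The following facts are
standard~\cite{Coppel,Palmer}.

\begin{itemize}
\item[(D1)] The adjoint equation has dichotomies on both half-lines. Its solution
$\psi$ is bounded on $\R_-$ [$\R_+$] iff $\psi(t)\perp U(t)$ [$\psi(t)\perp S(t)$].
Hence $K(A)=\{0\}$ iff $U(0)+S(0)=\R^n$, and
\begin{equation}\label{eq:fred}
\dim\big(U(0)\cap S(0)\big)-\dim K(A)=k-l .
\end{equation}
Also, there are $C,\kappa>0$ such that
\begin{equation}\label{eq:decay}
|\psi(t)|\le Ce^{-\kappa|t|}|\psi(0)|\quad\text{for all }\psi\in K(A),\; t\in\R .
\end{equation}
\item[(D2)] There is $\varepsilon>0$ such that every bounded continuous~$B$ with
$\|B(t)-A(t)\|<\varepsilon$ for all large~$|t|$ also has type $(k,l)$. The spaces
$U(0)$ and $S(0)$ depend continuously on~$A$ in the supremum norm.
\end{itemize}

\subsection{Connections}\label{sec:conn}

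Let $\Omega\subseteq\R^n$ be an \emph{open box}, that is, a product of open
intervals, not necessarily bounded. Consider
\begin{equation}\label{eq:sys}
\dot x=f(t,x),\qquad x\in\Omega,
\end{equation}
where $f$ and $J:=\partial f/\partial x$ are continuous, and $f$ is either
time-invariant or $T$-periodic in~$t$.

In the time-invariant case a \emph{critical element} is an equilibrium or a
\emph{closed orbit}, meaning a nonconstant periodic orbit. In the $T$-periodic case
it is a $T$-periodic solution, and its stable and unstable manifolds are those of
the corresponding fixed point of the Poincar\'e map. A critical element is
\emph{hyperbolic} if its Floquet exponents have nonzero real parts, apart from the
one simple zero exponent of a closed orbit. Its \emph{(Morse) index} is the number
of exponents with positive real part.

A \emph{connection} from $\gamma_-$ to $\gamma_+$ is a solution $x:\R\to\Omega$ that
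is not itself a critical element, and approaches the hyperbolic critical elements
$\gamma_\pm$ as $t\to\pm\infty$. We allow $\gamma_-=\gamma_+$. Let $k$ [$l$] be the
index of $\gamma_-$ [$\gamma_+$]. Put $c_\pm:=1$ if $\gamma_\pm$ is a closed orbit
and $c_\pm:=0$ otherwise, and let $A(t):=J(t,x(t))$.

Fix a sufficiently small $\mu>0$. If closed orbits are parametrized by their
asymptotic phase~\cite[Ch.~IX]{Hartman}, then
\begin{equation}\label{eq:phase}
x(t)-\gamma_\pm(t)=O(e^{-\mu|t|})\quad\text{as } t\to\pm\infty .
\end{equation}
Floquet theory and (D2) give the following types.
\begin{center}
\begin{tabular}{c|ccc}
matrix & $A(t)-\mu I$ & $A(t)+\mu I$ & $\hat A(t):=A(t)-\mu\tanh(t)I$\\ \hline
type & $(k,l)$ & $(k+c_-,l+c_+)$ & $(k+c_-,l)$
\end{tabular}
\end{center}
The spaces $U(0)$ and $S(0)$ of $\hat A$ are the tangent spaces at $x(0)$ of the
unstable manifold of~$\gamma_-$ and the stable manifold of~$\gamma_+$. Thus
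\emph{the connection is transversal iff} $K(\hat A)=\{0\}$. If $c_-=c_+=0$ then all
of this also holds with $\mu=0$.

\section{Main results}\label{sec:main}

We start with a theorem on linear systems. It says that a bounded solution and a
bounded adjoint solution never occupy the same coordinate, and that the first never
feeds into the second.

\begin{Theorem}\label{thm:lin}
Suppose that $A:\R\to\M_\delta$ is bounded and continuous, and has a type $(k,l)$
that is not exceptional.
\begin{enumerate}
\item[(a)] Let $\tilde A:\R\to\M_\delta$ be continuous and equal to~$A$ outside a
bounded interval. If $a_{ij}(t)=0$ implies $\tilde a_{ij}(t)=0$ for all $i\ne j$ and
all~$t$, then $\dim K(A)\le\dim K(\tilde A)$.
\item[(b)] If $z$ is a solution of~\eqref{eq:lin} that is bounded on~$\R$, and
$\psi\in K(A)$, then
\begin{equation}\label{eq:comp}
\psi_i(t)z_i(t)=0\quad\text{and}\quad\psi_i(t)a_{ij}(t)z_j(t)=0
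\qquad\text{for all } i,j,t .
\end{equation}
\end{enumerate}
\end{Theorem}

Part~(b) resembles the Dulmage--Mendelsohn decomposition~\cite{DM}, which locates
the left and right null vectors of a matrix with generic entries. Here the
nonnegativity of minors takes the place of genericity.

The proof uses two lemmas. The first replaces an infinite time interval by a
single admissible matrix.

\begin{Lemma}\label{lem:end}
Let $A:\R\to\M_\delta$ be bounded and continuous, with a dichotomy of rank~$k$
on~$\R_-$. For every~$t$ there are an admissible matrix~$G$ and a set~$\alpha$ of
size~$k$ such that $U(t)=G\,\R^\alpha$.
\end{Lemma}

{\sl Proof of Lemma~\ref{lem:end}.}
We may assume that $k\ge1$. Form a directed graph on $\{1,\dots,n\}$ with an arc
$j\to i$, $i\ne j$, whenever $a_{ij}(t)\ne0$ for arbitrarily negative~$t$. Let $\A$
be the set of matrices whose $(i,j)$ entry is zero unless there is a walk, possibly
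of length zero, from $j$ to~$i$. This is an algebra that contains the diagonal
matrices. It contains the inverses of its nonsingular elements, by the
Cayley--Hamilton theorem. For every sufficiently negative $t_0\le 0$ we have
$A(t)\in\A$ for $t\le t_0$, and so $\Phi(t,s)\in\A$ for $s\le t\le t_0$. By
Lemma~\ref{lem:moves}, it is enough to prove the claim at such a time~$t_0$.

\emph{Step 1: for all sufficiently negative~$t_1$, every minor of regular order that
does not vanish identically on~$\A$ is positive at $\Phi(t_0,t_1)$.}
Consider such a minor, with columns~$\rho$ and rows~$\sigma$. Expanding the
determinant gives a bijection $\pi:\rho\to\sigma$ and a walk from each $j\in\rho$
to~$\pi(j)$. We show, by induction on the total length of these walks, that $\rho$
can be turned into~$\sigma$ by moves along arcs. If $\rho\ne\sigma$, then one of the
walks $v_0\to\dots\to v_p$ has $v_p\notin\rho$. Let $q$ be the largest index with
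$v_q\in\rho$, and move $v_q$ to $v_{q+1}$. Assign to $v_{q+1}$ the walk
$v_{q+1}\to\dots\to v_p$. If $v_q\ne v_0$, assign to~$v_0$ the walk
$v_0\to\dots\to v_q$ followed by the old walk of~$v_q$. The total length has
decreased, which completes the induction. Each arc is available at arbitrarily
negative times, so the moves can be scheduled at increasing times before~$t_0$.
There are finitely many minors, and Step~1 follows from Lemma~\ref{lem:moves}.

\emph{Step 2: approximation of $U$.}
The projections $\Pi(s)$ are bounded, so there are $s_\nu\to-\infty$ such that
$\Pi(s_\nu)$ tends to a projection $\Pi_\infty$ of rank~$k$. The principal
$k\times k$ minors of $\Pi_\infty$ sum to one. Choose $\alpha$ of size~$k$ with
$\Pi_\infty(\alpha|\alpha)\ne0$. For large~$\nu$, the space $U(s_\nu)$ is then a
graph over~$\R^\alpha$, and $\Pi(s_\nu)$ maps $\R^\alpha$ onto $U(s_\nu)$ with a
uniformly bounded inverse. Given $t\le0$ and $u\in U(t)$, define
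$v^\nu\in\R^\alpha$ by $\Pi(s_\nu)v^\nu=\Phi(s_\nu,t)u$. These vectors are bounded, so
\[
\Phi(t,s_\nu)v^\nu-u=\Phi(t,s_\nu)(I-\Pi(s_\nu))v^\nu\to0 .
\]
Hence $\Phi(t,s_\nu)\R^\alpha\to U(t)$.

\emph{Step 3: correction of the error.}
Fix $t_1$ to be one of the~$s_\nu$, so negative that Step~1 applies and $U(t_1)$ is
a graph over~$\R^\alpha$. Let $D$ be the diagonal projection onto~$\R^\alpha$, and
$X_\nu:=\Phi(t_1,s_\nu)\in\A$. By Step~2, for large~$\nu$ we have
$X_\nu\R^\alpha=(I+N_\nu)\R^\alpha$, where
\[
N_\nu:=(I-D)X_\nu D\,(DX_\nu D+I-D)^{-1}\in\A ,
\]
and $N_\nu$ tends to a matrix~$N$ with $U(t_1)=(I+N)\R^\alpha$. Thus
$H_\nu:=I+N-N_\nu$ lies in~$\A$ and tends to~$I$. Since $(N-N_\nu)N_\nu=0$, we have
$H_\nu(I+N_\nu)=I+N$, and therefore
\[
U(t_0)=\Phi(t_0,t_1)H_\nu X_\nu\,\R^\alpha .
\]
The matrix $\Phi(t_0,t_1)H_\nu$ lies in~$\A$ and tends to $\Phi(t_0,t_1)$. By
Step~1 it is admissible for large~$\nu$. As $X_\nu$ is also admissible, we are
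done.~\done

The second lemma shows that the minors of regular order control the rank of a
submatrix.

\begin{Lemma}\label{lem:rank}
Let $W,\tilde W\in\R^{n\times n}$ be nonsingular. Suppose that every minor of regular
order that is nonzero for~$\tilde W$ is nonzero for~$W$. If $(|\alpha|,|\beta|)$ is
not exceptional then $\rank W[\beta|\alpha]\ge\rank\tilde W[\beta|\alpha]$.
\end{Lemma}

{\sl Proof of Lemma~\ref{lem:rank}.}
Let $r:=\rank\tilde W[\beta|\alpha]$. We may assume that $r\ge1$. Choose
$\alpha_0\subseteq\alpha$ and $\beta_0\subseteq\beta$ of size~$r$ with
$\tilde W(\beta_0|\alpha_0)\ne0$. If $r$ is regular then
$W(\beta_0|\alpha_0)\ne0$, as required. Otherwise $r<|\alpha|$ or $r<|\beta|$, and
by transposing we may assume the former. Add to $\alpha_0$ one more element
of~$\alpha$ to get~$\alpha_1$. The columns~$\alpha_1$ of~$\tilde W$ form a matrix of
rank $r+1$ in which the rows~$\beta_0$ are independent. So
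$\tilde W(\beta_0\cup\{i\}|\alpha_1)\ne0$ for some~$i$, not necessarily in~$\beta$.
Since $r+1$ is regular, $W(\beta_0\cup\{i\}|\alpha_1)\ne0$. Hence
$W[\beta_0|\alpha_1]$ has rank~$r$.~\done

{\sl Proof of Thm.~\ref{thm:lin}.}
Fix $R>0$. Apply Lemma~\ref{lem:end} to $A(t)$, and also to $A(-t)'$, which is the
matrix of the time-reversed adjoint equation. This gives admissible
matrices~$G_\pm$ and sets $\alpha,\beta$ of sizes $k,l$ with
\[
U(-R)=G_-\R^\alpha,\qquad S(R)^\perp=G_+'\R^\beta .
\]
Put $W:=G_+\Phi(R,-R)G_-$ and $M:=W[\beta|\alpha]$. We identify $\R^\alpha$
with~$\R^k$ and $\R^\beta$ with~$\R^l$. By~(D1), the bounded solutions and bounded
adjoint solutions are given by
\begin{equation}\label{eq:param}
z(-R)=G_-\xi,\quad M\xi=0,\qquad\text{and}\qquad
\psi(R)=G_+'\eta,\quad \eta'M=0,
\end{equation}
with $\xi\in\R^\alpha$ and $\eta\in\R^\beta$. In particular, $\dim K(A)=l-\rank M$.

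(a) Take $R$ so large that $\tilde A=A$ outside $[-R,R]$. The two systems have the
same $U(-R)$ and $S(R)$, so the same $G_\pm$ serve for both. Let
$\tilde W:=G_+\tilde\Phi(R,-R)G_-$. Every move for~$\tilde A$ is a move for~$A$. By
Lemma~\ref{lem:moves} and the Cauchy--Binet formula, $W$ and $\tilde W$ satisfy the
hypothesis of Lemma~\ref{lem:rank}, and (a) follows.

(b) Fix $i,j$. Let $b(t):=1$ if $i=j$, and $b(t):=a_{ij}(t)$ otherwise. Let $\phi$ be
a continuous function supported in $[-R,R]$, and define
\[
A_\varepsilon(t):=A(t)+\varepsilon\phi(t)b(t)E_{ij}.
\]
For small~$|\varepsilon|$ this matrix lies in~$\M_\delta$ and has the same
off-diagonal zeros as~$A(t)$. Applying (a) in both directions shows that the
corresponding matrix $M(\varepsilon)$ has constant rank. Let $\xi,\eta$ represent
$z,\psi$ as in~\eqref{eq:param}. By constancy of the rank, there is a differentiable
curve $\xi(\varepsilon)$ with $\xi(0)=\xi$ and $M(\varepsilon)\xi(\varepsilon)=0$.
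Differentiate at $\varepsilon=0$ and multiply by~$\eta'$ to get
\begin{align*}
0=\eta'\frac{\dif M}{\dif\varepsilon}(0)\,\xi
&=\int_{-R}^R\phi(t)b(t)\,\psi(R)'\Phi(R,t)E_{ij}\Phi(t,-R)z(-R)\dif t\\
&=\int_{-R}^R\phi(t)b(t)\psi_i(t)z_j(t)\dif t .
\end{align*}
Since $R$ and $\phi$ are arbitrary, this proves~\eqref{eq:comp}.~\done

\subsection{Transversality}

We turn to the nonlinear system~\eqref{eq:sys} on the open box~$\Omega$, with the
notation of Section~\ref{sec:conn}. Recall that the two ends of a connection are
hyperbolic by definition, and have indices $k$ and~$l$.

\begin{Assumption}\label{ass:sign}
$J(t,x)\in\M_\delta$ for all $t\in\R$ and $x\in\Omega$.
\end{Assumption}

Our main result is the following.

\begin{Theorem}\label{thm:trans}
Suppose that $f$ is time-invariant and~$C^2$, and that Assumption~\ref{ass:sign}
holds. Then every connection is transversal, unless both $\gamma_-$ and $\gamma_+$
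are equilibria and $(k,l)$ is exceptional. In particular, if $J(x)\in\M$ for all
$x\in\Omega$ then every connection is transversal.
\end{Theorem}

The second statement follows from the first by choosing $\delta$ so that $k$ is
regular. To handle closed orbits we need an inequality between the indices. It
requires only one derivative, and covers periodic vector fields as well.

\begin{Theorem}\label{thm:index}
Suppose that $f$ is time-invariant or $T$-periodic, and that
Assumption~\ref{ass:sign} holds. Then every connection satisfies $k\ge l$. If $k=l$
then $(k,l)$ is exceptional and $c_+=0$. In particular, if $J(t,x)\in\M$ for all
$t,x$ then $k>l$.
\end{Theorem}

As in~\cite{Smith,CCH}, we compare the connection with a time shift of itself. It
is important to average the Jacobian along a path that is parallel to the axes.
Given $p,q\in\Omega$, let $w:=q-p$ and
$y^j:=(q_1,\dots,q_j,p_{j+1},\dots,p_n)'$, so that $y^0=p$ and $y^n=q$. Define
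$B(t,p,q)=(b_{ij})$ by
\[
b_{ij}:=\int_0^1\partial_jf_i(t,y^{j-1}+rw_je^j)\dif r .
\]
Then $f(t,q)-f(t,p)=B(t,p,q)w$, and Assumption~\ref{ass:sign} gives
$B(t,p,q)\in\M_\delta$.

\begin{Lemma}\label{lem:rows}
Let Assumption~\ref{ass:sign} hold. Suppose that for some~$i$ we have $w_i=0$ and
$b_{ij}w_j=0$ for all $j\ne i$. Then $B(t,p,q)$, $J(t,p)$, and $J(t,q)$ have the
same $i$th row.
\end{Lemma}

{\sl Proof of Lemma~\ref{lem:rows}.}
We omit~$t$. It is enough to show that $\nabla f_i$ is constant on each segment
$[y^{j-1},y^j]$. If $w_j=0$ the segment is a point. Otherwise $j\ne i$ and
$b_{ij}=0$. Since $\partial_jf_i$ does not change sign on~$\Omega$, it vanishes on
the segment, so $f_i$ is constant there. For $h$ between $0$ and~$w_j$, the function
$y\mapsto f_i(y+he^j)-f_i(y)$ is defined near $y^{j-1}$, does not change sign, and
vanishes at $y^{j-1}$. Its gradient therefore vanishes at~$y^{j-1}$. That is,
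$\nabla f_i(y^{j-1}+he^j)=\nabla f_i(y^{j-1})$.~\done

{\sl Proof of Thm.~\ref{thm:index}.}
Let $\lambda\in\{\mu,-\mu\}$, and suppose that the type $(k_\lambda,l_\lambda)$ of
$A-\lambda I$ is not exceptional. We claim that $k_\lambda>l_\lambda$.

Let $\theta>0$, and in the $T$-periodic case let $\theta$ be a multiple of~$T$. Put
\[
w(t):=x(t+\theta)-x(t),\qquad B_\theta(t):=B(t,x(t),x(t+\theta)).
\]
Then $\dot w=B_\theta w$. Also $w\ne0$, as otherwise $x$ would coincide
with~$\gamma_+$. The solution~$x$ stays in a compact box inside~$\Omega$, on which
$J$ is bounded and uniformly continuous.

If $\lambda=\mu$ [$\lambda=-\mu$], take $\theta$ to be a period, not necessarily
minimal, of $\gamma_-$ [$\gamma_+$]. Every positive number is a period of an
equilibrium. By~\eqref{eq:phase}, $e^{-\lambda t}w(t)$ is then a nonzero bounded
solution for the matrix $B_\theta-\lambda I$. By Dirichlet's approximation theorem,
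such a $\theta$ can be chosen arbitrarily large and, at the same time, arbitrarily
close to a period of the other critical element. This makes $w(t)$, and hence
$B_\theta(t)-A(t)$, as small as we wish for all large~$|t|$. By~(D2), we may assume
that $B_\theta-\lambda I$ has type $(k_\lambda,l_\lambda)$.

Let $\psi\in K(B_\theta-\lambda I)$. By Thm.~\ref{thm:lin}(b), the hypothesis of
Lemma~\ref{lem:rows} holds whenever $\psi_i(t)\ne0$. Hence
\[
\psi(t)'B_\theta(t)=\psi(t)'A(t)=\psi(t)'A(t+\theta)\quad\text{for all }t .
\]
So both $\psi$ and $\psi(\cdot-\theta)$ belong to $K(A-\lambda I)$. This space does
not depend on~$\theta$. Applying~\eqref{eq:decay} to $\psi(\cdot-\theta)$ and then
to~$\psi$ gives
\[
|\psi(0)|\le Ce^{-\kappa\theta}|\psi(-\theta)|\le C^2e^{-2\kappa\theta}|\psi(0)| .
\]
For large~$\theta$ we conclude that
\begin{equation}\label{eq:Ksec}
K(B_\theta-\lambda I)=\{0\}.
\end{equation}
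As there is a nonzero bounded solution, \eqref{eq:fred} gives
$k_\lambda>l_\lambda$. This proves the claim.

The case $\lambda=\mu$ shows that either $k>l$ or $(k,l)$ is exceptional. Suppose
that $(k,l)$ is exceptional and $c_+=1$. Then $k+1$ is regular, so the type
$(k+c_-,k+1)$ of $A+\mu I$ is not exceptional. The claim gives $k+c_->k+1$, which is
impossible.~\done

{\sl Proof of Thm.~\ref{thm:trans}.}
Suppose first that the type $(k+c_-,l)$ of $\hat A$ is exceptional. Since
$k\ge l$ by Thm.~\ref{thm:index}, we get $c_-=0$ and $k=l$, and the same theorem then
gives $c_+=0$. This is the excluded case. We may thus assume that
Thm.~\ref{thm:lin} applies to~$\hat A$.

Let $V$ be the space of solutions of $\dot\psi=-A'\psi$ that satisfy
$\psi(t)=O(e^{-\mu|t|})$. Multiplication by $(\cosh t)^\mu$ maps $V$ onto
$K(\hat A)$, so we must show that $V=\{0\}$. The function
$(\cosh t)^{-\mu}\dot x(t)$ is a bounded solution for~$\hat A$. Hence
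Thm.~\ref{thm:lin}(b) gives, for every $\psi\in V$ and every~$t$,
\begin{equation}\label{eq:rest}
\psi_i\dot x_i=0,\qquad \psi_i\,\partial_jf_i(x)\,\dot x_j=0\quad\text{for }j\ne i .
\end{equation}
Since $f$ is $C^2$, the matrix $A(t)=J(x(t))$ is differentiable, and by the symmetry
of second derivatives
\begin{equation}\label{eq:Adot}
\dot A'\psi=\sum_{i,j}\psi_i\,\dot x_j\,\nabla(\partial_jf_i)(x).
\end{equation}
Consider a term with $\psi_i(t)\dot x_j(t)\ne0$. By~\eqref{eq:rest}, $j\ne i$ and
$\partial_jf_i(x(t))=0$. The function $\partial_jf_i$ does not change sign on the
open set~$\Omega$, so it has an extremum at~$x(t)$, and its gradient vanishes there.
Thus every term in~\eqref{eq:Adot} is zero, and
\[
\ddot\psi=-A'\dot\psi-\dot A'\psi=-A'\dot\psi .
\]
Moreover, $\dot\psi=-A'\psi=O(e^{-\mu|t|})$. Hence $\dot\psi\in V$.

So differentiation maps the finite-dimensional space~$V$ into itself. If
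$V\neq\{0\}$, it has an eigenvector in the complexification of~$V$. This is a
function $e^{\zeta t}v$ with $\zeta\in\mathbb C$ and $v\neq0$. Such a function cannot
tend to zero both as $t\to\infty$ and as $t\to-\infty$. Therefore $V=\{0\}$.~\done

\begin{Remark}
The sign conditions must hold on a neighborhood of the connection.
System~\eqref{eq:toy} with $g=x_1x_2$ is cooperative on the closed half-plane
$x_2\ge0$, and has a saddle connection on its boundary.
\end{Remark}

The next example shows that a Lipschitz Jacobian is not enough in
Thm.~\ref{thm:trans}. From here on, $s(t):=\tanh t$, so that $\dot s=1-s^2$.

\begin{Example}\label{ex:c11}
Let $h(y,u):=u\sqrt{y^2+u^2}$. Its gradient is positively homogeneous of degree one
and smooth away from the origin, so it is Lipschitz and vanishes at the origin.
Also $\partial h/\partial u\ge|y|$. Hence the system
\[
\dot x_1=1-x_1^2,\qquad \dot x_2=x_1x_2+h(x_2,x_1+x_3),\qquad \dot x_3=x_3^2-1
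\]
has a Lipschitz Jacobian with values in~$\M$ on~$\R^3$. Along the solution
$x=(s,0,-s)'$ we have $A=\diag(-2s,s,-2s)$. This is a connection with $k=2$
and $l=1$. It is not transversal, because $(0,1/\cosh t,0)'\in K(A)$.~\done
\end{Example}

With a periodic vector field, transversality can fail even in the $C^\infty$ case.

\begin{Example}\label{ex:per}
Let $u(t)\ge0$ be smooth, $1$-periodic, zero on $[0.2,0.8]$, and not identically
zero. Let $\sigma$ be smooth and nondecreasing, equal to $-1$ on $(-\infty,s(0.2)]$
and to~$1$ on $[s(0.8),\infty)$. Replace the second equation in
Example~\ref{ex:c11} by
\[
\dot x_2=u(t)\big((1+x_2)\sigma(x_1)-\sigma(-x_3)\big).
\]
Then $J(t,x)\in\M$ on the box $\{x_2>-1\}$. Again $x=(s,0,-s)'$ is a connection
with $k=2$ and $l=1$. The derivative of~$\sigma$ vanishes at $s(t)$ whenever
$u(t)\ne0$, so $A=\diag(-2s,u\sigma(s),-2s)$. The adjoint solution
$\exp\big(-\int_0^tu(\tau)\sigma(s(\tau))\dif\tau\big)e^2$ is bounded, so the
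connection is not transversal.~\done
\end{Example}

In Example~\ref{ex:per} the couplings vanish on the connection but not elsewhere.
The next assumption rules this out. It still allows one-way couplings, and
couplings that are switched off during part of the period.

\begin{Assumption}\label{ass:pattern}
For every $t$ and every $i\ne j$, the function $\partial_jf_i(t,\cdot)$ vanishes
either everywhere or nowhere on~$\Omega$.
\end{Assumption}

\begin{Theorem}\label{thm:per}
Suppose that $f$ is $T$-periodic, and that Assumptions~\ref{ass:sign}
and~\ref{ass:pattern} hold. Then every connection between hyperbolic $T$-periodic
solutions for which $(k,l)$ is not exceptional is transversal. If $J(t,x)\in\M$ for
all $t,x$ then no restriction on $(k,l)$ is needed.
\end{Theorem}

{\sl Proof of Thm.~\ref{thm:per}.}
Here $c_\pm=0$, so we may take $\mu=0$. By~\eqref{eq:Ksec}, $K(B_\theta)=\{0\}$ for
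some multiple~$\theta$ of~$T$. Also $B_\theta(t)-A(t)\to0$ as $t\to\pm\infty$. Let
$\chi:\R\to[0,1]$ be continuous, compactly supported, and equal to one on $[-R,R]$.
Put $\tilde A:=\chi B_\theta+(1-\chi)A$. For large~$R$ this is uniformly close
to~$B_\theta$, so $K(\tilde A)=\{0\}$ by (D1) and~(D2). By
Assumption~\ref{ass:pattern}, every off-diagonal zero of $A(t)$ is a zero
of~$\tilde A(t)$. Thm.~\ref{thm:lin}(a) now gives $K(A)=\{0\}$. For the last
statement, choose $\delta$ so that $k$ is regular.~\done

\subsection{Applications to entrainment and structural stability}

Let $f$ be $T$-periodic. Write $x(t,y)$ for the solution with $x(0)=y$, and
$P(y):=x(T,y)$ for the Poincar\'e map. A compact set $X\subset\Omega$ is a
\emph{trapping region} if $P$ is defined on~$X$ and maps it into its interior.

\begin{Theorem}\label{thm:robust}
Suppose that $f$ is $T$-periodic and $J(t,x)\in\M$ for all $t\in\R$, $x\in\Omega$.
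\begin{enumerate}
\item[(a)] Let $X$ be a trapping region in which all fixed points of~$P$ are
hyperbolic. Then every solution with $x(0)\in X$ converges to a $T$-periodic
solution. The same is true for $\dot x=g(t,x)$ whenever $g$ is $T$-periodic, and $g$
and $\partial g/\partial x$ are continuous and sufficiently close to $f$ and~$J$ in
the supremum norm. The field~$g$ need not be tridiagonal or cooperative.
\item[(b)] For almost every $c\in\R^n$, all $T$-periodic solutions of
$\dot x=f(t,x)+c$ are hyperbolic.
\end{enumerate}
\end{Theorem}

\begin{Remark}
Compared with~\cite{WM18}, part~(a) assumes hyperbolicity instead of observability,
and adds robustness. For Jacobians in~$\M^+$, the absence of cycles of connections
was proved by Zhao~\cite{Zhao}, and robust convergence goes back to
Tere\v s\v c\'ak (see~\cite{Zhou}).
\end{Remark}

A nonempty compact set~$L$ with $P(L)=L$ is \emph{internally chain transitive}~(ICT)
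if, for every $\varepsilon>0$, any two of its points are joined by an
$\varepsilon$-pseudo-orbit in~$L$. We use two facts from~\cite{HSZ}. The omega limit
set of a precompact orbit is ICT. If an ICT set~$L$ contains a hyperbolic fixed
point~$q$ and $L\ne\{q\}$, then the backward orbit of some point of
$L\setminus\{q\}$ converges to~$q$.

{\sl Proof of Thm.~\ref{thm:robust}.}
(a) Let $\Lambda_j$ be the set of $y\in X$ for which the first~$j$ coordinates of
$x(t,y)$ are $T$-periodic for $t\ge0$. Thus $\Lambda_0=X$, and $\Lambda_n$ is the set
of fixed points. We prove two statements by downward induction on~$j$:
\begin{itemize}
\item[(I$_j$)] every orbit of $P$ that starts in $\Lambda_j$ converges to a fixed point;
\item[(II$_j$)] every ICT subset of $\Lambda_j$ is a single fixed point.
\end{itemize}
Statement (I$_n$) is trivial.

Assume (I$_j$), and let $L\subseteq\Lambda_j$ be ICT. Then $L$ contains fixed points.
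Let $q$ be one of least index. If $L\ne\{q\}$, then the backward orbit of some
$y\in L\setminus\{q\}$ converges to~$q$. Its forward orbit converges to a fixed point
in~$L$. By Thm.~\ref{thm:index}, that point has a smaller index than~$q$. This
contradiction proves~(II$_j$).

Assume (II$_{j+1}$), and let $y\in\Lambda_j$. The difference
$w(t):=x(t+T,y)-x(t,y)$ solves a linear system with a matrix in~$\M$, and its first
$j$ entries vanish. By Lemma~\ref{lem:sign}, $w_{j+1}$ does not change sign for
large~$t$. So for each $t\ge0$ the bounded sequence $x_{j+1}(t+mT,y)$ is eventually
monotone in~$m$, and converges. Hence the omega limit set of~$y$ lies
in~$\Lambda_{j+1}$. It is ICT, so it is a fixed point. This proves~(I$_j$).

The claim for~$f$ is~(I$_0$). Suppose that the claim fails for a sequence of
fields~$g_\nu$ that tend to~$f$ together with their Jacobians. Their Poincar\'e
maps~$P_\nu$ tend to~$P$ in~$C^1$ near~$X$, and map $X$ into itself for large~$\nu$.
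Each has an omega limit set $L_\nu\subseteq X$ that is not a single point. Along a
subsequence, $L_\nu$ tends to a set~$L$ in the Hausdorff metric, and $P(L)=L$.
Replacing the points of a pseudo-orbit in~$L_\nu$ by nearby points of~$L$ shows
that $L$ is ICT for~$P$. By~(II$_0$), $L=\{q\}$. Since $q$ is hyperbolic, it has a
neighborhood in which, for all large~$\nu$, the only nonempty compact invariant set
of~$P_\nu$ is one fixed point. This contradicts the choice of~$L_\nu$.

(b) Let $P_c$ be the Poincar\'e map of $f+c$. The map $F(y,c):=P_c(y)-y$ is $C^1$ on
an open subset of~$\R^{2n}$. Suppose that its derivative is not onto at a zero
of~$F$. Let $\Phi$ be the transition matrix of the variational equation along the
corresponding periodic solution. Then some $\eta\ne0$ satisfies
$\eta'\Phi(T,0)=\eta'$ and $\eta'\int_0^T\Phi(T,t)\dif t=0$. So
$\psi(t):=\Phi(T,t)'\eta$ is a nonzero periodic adjoint solution with zero mean. But
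$\psi(-t)$ solves a linear system with a matrix in~$\M$, and this contradicts
Lemma~\ref{lem:sign}.

Thus $F^{-1}(0)$ is empty or a $C^1$ manifold of dimension~$n$. Apply Sard's theorem
to its projection $(y,c)\mapsto c$. For almost every~$c$, no fixed point of~$P_c$
has the multiplier~$1$. The multipliers are the eigenvalues of the nonsingular TN
matrix $\Phi(T,0)$, so they are real and positive. Hence none of them lies on the
unit circle.~\done

In the time-invariant case we obtain a criterion for the Morse--Smale property that
involves only the equilibria.

\begin{Corollary}\label{cor:ms}
Suppose that $f$ is time-invariant and~$C^2$, with $J(x)\in\M$ on~$\Omega$. Let
$X\subset\Omega$ be a compact set that the flow maps into its interior for all
$t>0$. If $\det J(q)\ne0$ at every equilibrium $q\in X$, then the system is
Morse--Smale on~$X$, and has no closed orbits.
\end{Corollary}

{\sl Proof of Corollary~\ref{cor:ms}.}
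On a closed orbit, $\dot x$ would be a nonzero periodic solution
of~\eqref{eq:var0} with zero mean, contrary to Lemma~\ref{lem:sign}. So the fixed
points of the time-one map are the equilibria. They are hyperbolic, because a
matrix in~$\M$ is a limit of matrices in~$\M^+$, which are similar to symmetric
matrices, and so has real eigenvalues. In particular, there are finitely many of
them in~$X$. The flow and its time-one map have the same chain recurrent
set~\cite{Hurley}, and each chain component is ICT. By (II$_0$), this set consists
of the equilibria. Transversality follows from Thm.~\ref{thm:trans}.~\done

\subsection{A converse}

A \emph{sign pattern} is a directed graph on $\{1,\dots,n\}$, without loops, in which
every arc has a sign. A vector field \emph{conforms} to it if, for $i\ne j$, we have
$\partial_jf_i\ge0$ [$\partial_jf_i\le0$] when $j\to i$ is a positive [negative] arc,
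and $\partial_jf_i\equiv0$ when $j\to i$ is not an arc.

\begin{Theorem}\label{thm:converse}
For a strongly connected sign pattern, the following are equivalent.
\begin{enumerate}
\item[(i)] For every conforming time-invariant $C^\infty$ vector field on an open
box, every connection between hyperbolic equilibria is transversal.
\item[(ii)] After permuting the variables and changing the signs of some of them,
all arcs are positive and join consecutive indices.
\end{enumerate}
\end{Theorem}

{\sl Proof of Thm.~\ref{thm:converse}.}
By Thm.~\ref{thm:trans}, (ii) implies~(i). Suppose that (ii) fails. Every arc lies
on a directed cycle. If all directed cycles have length two, then the graph is a
tree with arcs in both directions along each edge. So one of the two cases below
occurs. In each case we construct a conforming field with a connection for which
$k=l$. Such a connection is not transversal, by~\eqref{eq:fred}, since $\dot x$ is a
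nonzero bounded solution of the variational equation. Variables that are not
mentioned obey $\dot x_i=-x_i$.

\emph{Case 1: there is a directed cycle of length $m\ge3$, or a negative one of
length $m=2$.}
Label it $1\to2\to\dots\to m\to1$. Put $p:=1$ if the product of its signs is
negative, and $p:=2$ otherwise. Then $p<m$. After sign changes, the negative arcs
of the cycle are exactly those that enter $1,\dots,p$. With $x_0:=x_m$, let
\[
\dot x_i=1-x_i^2+d_i(x_i)(x_{i-1}-x_i),\qquad i=1,\dots,m,
\]
where $d_1(y):=-a(1+y)^2/4$, $d_2:=-a$ if $p=2$, and all other $d_i$ equal~$3$. Here
$a>0$ is a parameter. There is a solution with $x_i=s$ for all $i\le m$. At its ends
$\pm(1,\dots,1)'$ the Jacobian has the eigenvalues $\zeta\mp2$, where
\[
\prod_{i}\big(\zeta+d_i(\pm1)\big)=\prod_i d_i(\pm1).
\]
Since $d_1(-1)=0$, the eigenvalues at the initial point are $2-d_i(-1)$, and
so $k=p$. At the final point the equation reads
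\[
(1-\zeta/a)^p(\zeta+3)^{m-p}=3^{m-p}.
\]
As $a\to\infty$, exactly $p$ of its roots satisfy $\zeta/a\to1$. The others tend to
the roots of $(\zeta+3)^{m-p}=3^{m-p}$, whose real parts are nonpositive. So for
large~$a$ the final point is hyperbolic, and $l=p$.

\emph{Case 2: the graph is a tree with a vertex of degree at least three.}
After relabeling and sign changes, it contains the positive arcs $1\to3$, $2\to3$,
and $3\to4$. On the box $\{x_3>-1\}$ let
\begin{align*}
\dot x_1&=1-x_1^2, & \dot x_3&=x_1x_3-6x_1(1-x_1^2)+7(x_1+x_2),\\
\dot x_2&=x_2^2-1, & \dot x_4&=x_4^2-1+x_3 .
\end{align*}
This conforms, as $\partial_1f_3=x_3+1+18x_1^2>0$. It has the solution
$x=(s,-s,2(1-s^2),s)'$. Along this solution the Jacobian is triangular, with diagonal
$(-2s,-2s,s,2s)$. Hence $k=l=2$.~\done

\begin{Remark}
Case~1 with $m=n$ shows that the exception in Thm.~\ref{thm:trans} occurs for every
$n\ge3$ and for both values of~$\delta$.
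\end{Remark}

\section{Conclusions}\label{sec:conc}

Automatic transversality has been known for tridiagonal and cyclic systems with an
irreducible Jacobian. We showed that, for time-invariant $C^2$ systems on an open
box, the weak sign conditions alone imply it, apart from one unavoidable exception
in the cyclic case. The proof does not count sign variations. It uses only the
nonnegativity of minors, and the fact that a coupling has an extremum wherever it
vanishes. Under periodic forcing of a tridiagonal system transversality may be lost,
but the drop of the Morse index remains. Together with hyperbolicity, this is enough
for robust entrainment on a trapping region.

Several questions remain. Thm.~\ref{thm:converse} does not cover sign patterns that
are not strongly connected. Example~\ref{ex:per} uses flat functions, and we do not
know whether transversality can fail for a real-analytic periodic tridiagonal
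system. It would also be interesting to extend Thm.~\ref{thm:lin} to cyclic systems
with a delay.

\end{document}
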